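# The Unavoidable Waste in Vector Packing up to Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-dimensional vector packing with unit bins and item weights at most $\rho$, and ask how much of the most heavily used capacity may have to stay empty. Let $V$ be the largest total weight in a dimension. For $2\le d\le 6$ and $(2-2/d)\rho<1$, we show that $V/(1-(2-2/d)\rho)+o(V)$ bins suffice and that the coefficient $2-2/d$ is optimal. For fixed $\varepsilon>0$, a linear-time algorithm with constant working memory meets this bound up to a factor $1+\varepsilon$ and an additive constant. For every $d\ge7$, the bound is false once $\rho$ is small enough.

*Keywords:* Vector packing, Volume bound, Rounding

## 1. Introduction

In the $d$-dimensional vector packing problem, items $a_1,\dots,a_n\in[0,1]^d$ must be divided among as few bins as possible, so that each bin carries weight at most 1 in every dimension. The largest total weight $V$ in a dimension is a lower bound on the number of bins, called the volume bound.

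Otoo, Pinar, and Rotem [12], who speed up an algorithm of Chang, Hwang, and Park [5], use this model to place files on disks. For $d=2$ and weights at most $\rho$, they pack any instance into at most $V/(1-\rho)+1$ bins in linear time. This says more than an approximation ratio does. A planner who knows only the total demands and $\rho$ can order enough disks by reserving a margin of $\rho$ on each. For $d=3$, they obtain the factor $2/(1-\rho)$.

In this paper, we ask what the smallest sufficient margin is. A margin of $\rho$ already fails for $d=3$. Take equally many copies of $\frac14(1,1,\delta)$, $\frac14(1,\delta,1)$, and $\frac14(\delta,1,1)$, with $\delta>0$ tiny. No five of these items fit together, so about a third of each capacity stays empty, although $\rho=1/4$.

We prove that, for large instances and as $\rho\to0$, the smallest margin is $(2-2/d)\rho+O(\rho^2)$ when $2\le d\le6$. The coefficients are thus $1,\frac43,\frac32,\frac85,\frac53$. The error term vanishes when $1/\rho$ is a multiple of $d-1$ larger than $d-1$. For $d=2$ it vanishes for all $\rho\le1/2$, so the bound of [5, 12] is asymptotically exact. The formula holds in no dimension $d\ge7$.

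Approximation algorithms for general weights [3, 4, 9] are measured against the optimum and do not determine the margin. A margin of $d\rho$ follows by standard arguments from the fact that a basic solution of $d$ knapsack constraints has at most $d$ fractional variables [8]. Discrepancy methods [6, 14] give $O(\sqrt d)\rho$, and recent work on one-sided discrepancy [13] likewise concerns orders of growth. We know of no earlier exact coefficient for $d\ge3$.

The closest result to our rounding argument is the sharp bound $\lfloor (k+1)^2/4\rfloor/k$ of Balas [2] on the integrality gap of set covering with $k$ variables. It equals $2-2/k$ for $2\le k\le4$, but it is $9/5$ for $k=5$ and $2$ for $k=6$. To get past it, we use the enumeration of cube hyperplanes by Aichholzer and Aurenhammer [1] to isolate six obstructions. We then show that $d$ capacity constraints cannot produce any of them.

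## 2. Notation

Let $\mathrm{OPT}$ be the minimum number of bins. Our problem is the following.

*Given $d$ and $\rho$, find $R_d(\rho)=\lim_{v\to\infty}\sup \mathrm{OPT}/V$, where the supremum is over all instances with items in $[0,\rho]^d$ and $V\ge v$.*

The margin discussed above is $1-1/R_d(\rho)$. We set $r_1=1$ and $r_k=2-2/k$ for $k\ge2$. We write $[k]=\{1,\dots,k\}$ and $x(S)=\sum_{j\in S}x_j$, and $\mathbf 1_S$ is the indicator vector of $S$. For a nonempty family $\mathcal F$ of subsets of $[m]$ that is closed under taking subsets, let
$$P(\mathcal F)=\operatorname{conv}\{\mathbf 1_{[m]\setminus Z}:Z\in\mathcal F\}+\mathbb R^m_{\ge0}.$$

Let $c_1\le\dots\le c_k$ be positive integers with greatest common divisor 1 and sum $C$, and let $\beta>0$. We write $c$ as a word, such as $11223$.

- The pair $(c,\beta)$ is *spanned* if the hyperplane $c\cdot u=\beta$ contains $k$ affinely independent points of $\{0,1\}^k$.
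- A set $Z\subseteq[k]$ is *heavy* if $c(Z)>C-\beta$.
- A *certificate* for $(c,\beta)$ is a choice of weights $\lambda_Z\ge0$ on the heavy sets such that $\sum_Z\lambda_Z\ge\beta/r_k$ and $\sum_{Z\ni j}\lambda_Z\le c_j$ for every $j$.

Arithmetic operations, including the floor function, take unit time.

## 3. The Algorithm

Throughout this section $2\le d\le6$, $r=r_d$, and $r\rho<1$. Fix $\varepsilon>0$, and put $g=\lceil2d/\varepsilon\rceil$ and $K=(g+1)^d$.

The algorithm groups items into *chunks*. An item with a weight above $\rho/2$ is a chunk by itself. The other items are accumulated in input order, and they form a chunk as soon as their sum has a weight above $\rho/2$. Every chunk therefore lies in $[0,\rho]^d$. Its *type* is obtained by rounding each weight up to a multiple of $\rho/g$. Let $W$ be the $d\times K$ matrix whose columns are the possible types.

**Algorithm 1.**

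1. Scan the items and compute the vector $h$ that counts the chunks of each type. Reserve one bin for the last, unfinished accumulation. If $h=0$, put all items in that bin and stop.
2. Set $\mu=\|Wh\|_\infty/(1-r\rho)$ and $x=h/\mu$.
3. Write $x=\sum_z\pi_z z$ as a convex combination of at most $K+1$ vectors $z\in\lfloor x\rfloor+\{0,1\}^K$ with $Wz\le\mathbf 1$.
4. For each such $z$, reserve $\lceil\mu\pi_z\rceil$ bins, each with $z_\ell$ slots of type $\ell$ for every $\ell$.
5. Scan the items again and send each chunk to the next free slot of its type.

Rounding to finitely many types and solving a linear program over bin patterns goes back to Fernandez de la Vega and Lueker [7]. Our contribution is the proof that step 3 can always be carried out. We begin with the possible obstructions.

**Lemma 1** (from [1]). *Every spanned pair with $k\le6$ is $(c,b)$ or $(c,C-b)$ for an entry $c:b$ of Table 1.*

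**Table 1.** Hyperplanes spanned by vertices of the 6-cube.

| Entries $c:b$ | Hyperplanes |
|---|---:|
| 1: 0; 11: 1; 111: 1; 1111: 1, 2; 1112: 2 | 1522 |
| 11111: 1, 2; 11112: 2, 3; 11122: 2, 3; 11113: 3; 11123: 3; 11223: 4 | 16224 |
| 111111: 1, 2, 3; 111112: 2, 3; 111122: 2, 3, 4; 111222: 2, 3, 4 | 7168 |
| 111113: 3, 4; 111123: 3, 4; 111133: 3, 4; 111223: 3, 4, 5; 111233: 3, 5; 112223: 4, 5; 112233: 4, 5; 122233: 6 | 46656 |
| 111114: 4; 111124: 4; 111134: 4; 111224: 4, 5; 111234: 5; 111334: 6; 112234: 4, 5, 6; 112334: 6; 122334: 7 | 81024 |
| 111225: 5; 111235: 5; 111335: 6; 112225: 6; 112235: 5; 112245: 6; 112335: 7; 112345: 7; 122345: 8 | 99840 |

*Proof.* By the computer enumeration in [1], the vertices of $[0,1]^6$ span exactly $252434$ hyperplanes. Every spanned pair, padded with zero coefficients, gives one of them. So does every table entry, since its 0/1 solutions determine its equation up to scaling.

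Under coordinate permutations and the reflections $u_j\mapsto1-u_j$, different entries have disjoint orbits. The size of an orbit is $2^k$ times the number of arrangements of the padded word, halved when $2b=C$. These sizes are added in the last column, whose total is $252434$. Hence the table is complete. The only members of an orbit with coefficient vector $c$ have right side $b$ or $C-b$. ∎

**Lemma 2.** *Let $\mathcal F$ be a family on $[m]$ as in Section 2. Suppose that $y\ge0$, that $y(Z)\ge r_m$ for all $Z\notin\mathcal F$, and that $y\notin P(\mathcal F)$. Then, after renumbering, there is a spanned pair $(c,\beta)$ with $k\le m$ such that $\sum_{j\le k}c_jy_j<\beta$, no heavy set belongs to $\mathcal F$, and $(c,\beta)$ has no certificate.*

*Proof.* The point $y$ violates a facet inequality $c\cdot u\ge\beta$ of the full-dimensional polyhedron $P(\mathcal F)$. Here $c\ge0$, and $\beta>0$ because $y\ge0$. Renumber so that $c$ has support $[k]$ and is nondecreasing there. The projection of the facet to these coordinates is a 0/1 polytope of dimension $k-1$, so the pair is spanned after scaling.

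The complement of a heavy set violates the inequality, so no heavy set is in $\mathcal F$. A certificate would give
$$c\cdot y\ge\sum_Z\lambda_Z\,y(Z)\ge r_m\beta/r_k\ge\beta.\qquad∎$$

**Lemma 3.** *Every spanned pair with $k\le6$ has a certificate, except possibly*
$$(11111,3),\ (111111,3),\ (111112,3),\ (111113,3),\ (111112,4),\ (111111,4).$$

*Proof.* We use induction on $k$ and distinguish three cases.

*Case 1: all $c_j$ equal 1.* Spread a total weight of $k/(k-\beta+1)$ evenly over the sets of size $k-\beta+1$. This is a certificate if $\beta(k-\beta+1)\le kr_k$. That inequality fails only for $(k,\beta)=(5,3),(6,3),(6,4)$. In particular, the case $k=1$ is settled.

*Case 2: $k\ge2$ and $r_kc_k\ge\beta$.* We exchange the roles of weights and coefficients, as in Lehman's width–length duality [10]. Let $\mathcal F=\{D\subseteq[k-1]:c(D)<\beta\}$ and $y_j=r_kc_j/\beta$ for $j<k$. Then $y(D)\ge r_k\ge r_{k-1}$ for all $D\notin\mathcal F$.

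If $y\in P(\mathcal F)$, there is a random $D\in\mathcal F$ with $\Pr[j\notin D]\le y_j$ for all $j<k$. Give the heavy set $[k]\setminus D$ the weight $(\beta/r_k)\Pr[D]$. Each $j<k$ receives at most $c_j$, and $k$ receives $\beta/r_k\le c_k$. This is a certificate.

If $y\notin P(\mathcal F)$, then by induction the pair supplied by Lemma 2 is $(11111,3)$. Thus $k=6$, no triple is in $\mathcal F$, and $y([5])<3$. In other words,
$$c_1+c_2+c_3\ge\beta>\tfrac59(c_1+\dots+c_5).$$
It follows that $5(c_4+c_5)<4(c_1+c_2+c_3)$. Every word of length six in Table 1 begins with 111, 112, or 122, and the last two beginnings violate this inequality. Hence $c$ begins with 11111 and $\beta=3$. By Table 1, the pair is one of the listed exceptions.

*Case 3: $c_k\ge2$ and $r_kc_k<\beta$.* Apart from the exception $(111112,4)$, Lemma 1 leaves exactly the pairs in Table 2, which gives their certificates.

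A term $a[w]$ spreads the weight $a$ evenly over all sets whose coefficients form the word $w$. To verify a row, check that each word has digit sum above $C-\beta$, that the weights total at least $\beta/r_k$, and that a digit $v$ occurring $e$ times in $c$ is used with total weight at most $ve$.

For example, in the row $(111122,4)$ both words have sum $5>8-4$, and the weights total $12/5=\beta/r_6$. The digit 1 is used $\frac85+\frac{12}5=4$ times, and the digit 2 is used $\frac{16}5+\frac45=4$ times. ∎

**Table 2.** Certificates for Case 3.

| $c$ | $\beta$ | Certificate | $c$ | $\beta$ | Certificate |
|---|---|---|---|---|---|
| 11112 | 4 | $2[12]+\frac12[111]$ | 112223 | 6 | $2[123]+[223]+\frac23[222]$ |
| 11122 | 4 | $[22]+\frac32[112]$ | 112223 | 7 | $3[23]+\frac32[122]$ |
| 11122 | 5 | $3[12]+\frac12[22]$ | 112233 | 7 | $2[123]+[223]+\frac32[33]$ |
| 11123 | 5 | $2[13]+[23]+\frac12[112]$ | 112233 | 8 | $4[23]+[33]$ |
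| 11223 | 5 | $3[23]+\frac12[122]$ | 122233 | 6 | $2[233]+[1223]+\frac23[2223]$ |
| 111112 | 5 | $2[12]+[111]$ | 122233 | 7 | $\frac83[223]+[133]+\frac23[233]$ |
| 111122 | 4 | $\frac85[122]+\frac45[1112]$ | 111134 | 7 | $2[34]+2[14]+[113]$ |
| 111122 | 5 | $2[112]+[22]$ | 111224 | 7 | $2[14]+2[24]+[122]$ |
| 111122 | 6 | $4[12]$ | 111234 | 7 | $2[34]+[24]+[114]+[123]$ |
| 111222 | 4 | $[222]+\frac32[1122]$ | 111334 | 7 | $4[34]+[133]$ |
| 111222 | 5 | $3[122]$ | 112234 | 7 | $2[124]+2[34]+[223]$ |
| 111222 | 6 | $\frac32[112]+\frac94[22]$ | 112234 | 8 | $2[124]+2[34]+[223]$ |
| 111222 | 7 | $3[12]+\frac32[22]$ | 112234 | 9 | $2[14]+3[23]+[24]$ |
| 111123 | 6 | $2[13]+[23]+[112]$ | 112334 | 8 | $4[34]+[133]$ |
| 111133 | 6 | $2[113]+2[33]$ | 122334 | 7 | $3[234]+[334]+\frac12[1233]$ |
| 111133 | 7 | $4[13]+[33]$ | 122334 | 8 | $3[234]+[134]+[233]$ |
| 111223 | 6 | $2[23]+[113]+[122]$ | 112235 | 9 | $3[25]+2[35]+[123]$ |
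| 111223 | 7 | $3[13]+2[22]$ | 112245 | 9 | $3[25]+2[45]+[124]$ |
| 111233 | 6 | $2[123]+2[33]$ | 112345 | 9 | $3[45]+2[35]+[134]$ |
| 111233 | 8 | $3[13]+2[23]$ | 122345 | 9 | $3[45]+[135]+[225]+[234]$ |

So far we have used only the number of variables. To exclude the six exceptions we must also use the number of constraints. We do so with counting arguments of the kind used for coverings by few blocks [11].

**Lemma 4.** *Let $X$ have at least two elements, with nonnegative weights. If every pair in $X$ lies in one of at most six sets, each of weight less than $q$, then $X$ has weight less than $2q$.*

*Proof.* If some element of $X$ lies in at most two of the sets, those sets cover $X$. Otherwise every element is covered at least three times, and the weight of $X$ is less than $6q/3$. ∎

**Lemma 5.** *Let $2\le d\le6$, $A\in[0,1]^{d\times m}$, and $x\in[0,1]^m$. Then $x$ is a convex combination of vectors $z\in\{0,1\}^m$ with $Az\le Ax+r_d\mathbf 1$.*

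*Proof.* The point $x$ is a convex combination of vertices of $\{u\in[0,1]^m:Au=Ax\}$, and each vertex has at most $d$ fractional coordinates. Treating each vertex separately and fixing its integral coordinates, we may assume $m\le d$.

Let $\mathcal F=\{Z:A\mathbf 1_Z\le Ax+r\mathbf 1\}$, call the other sets *bad*, and put $y=\mathbf 1-x$. The *level sets* of row $i$ are the sets $\{j:A_{ij}>t\}$ for $0\le t\le1$. They form a chain, and the row is the average of their indicator vectors. Hence for every bad $Z$, some row has a level set $L$ with
$$|Z\cap L|-x(L)=y(L)-|L\setminus Z|>r.\tag{1}$$
In particular, $y(Z)>r$.

If $y\in P(\mathcal F)$, then $x$ is dominated by a convex combination of indicator vectors of members of $\mathcal F$. Since $\mathcal F$ is closed under subsets, $x$ is itself such a combination, and we are done.

Otherwise, Lemmas 2 and 3 give one of the six exceptional pairs, with $c\cdot y<\beta$ and all heavy sets bad. Deleting the columns outside $[k]$ keeps those sets bad, so we may assume $m=k$. We derive a contradiction in each case.

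*Case 1: $\beta=3$.* In this case weights refer to $y$. Put $S=\{j:c_j=1\}$, $s=y([k])$, and $q=s-r$. From $c\cdot y<3$ we get $s<3$ and $y(S)>2s-3$.

For a pair $D\subseteq S$, the set $[k]\setminus D$ is heavy. By (1), the complement of some level set $L$ has weight less than $q-|L\cap D|$. As $q<2$, this complement either contains $D$ and has weight less than $q$, or meets $D$ and has weight less than $q-1$. Either way, $y(D)<q$. Consequently any three elements of $S$ weigh less than $3q/2$.

Among the complements of level sets of row $i$, let $Q_i$ be the largest one of weight less than $q$, or $\emptyset$ if there is none. Call $j\in S$ *small* if $y_j<q-1$ and $j$ lies in some $Q_i$. Let $p$ be the number of small elements, and let $X$ be the rest of $S$. Every pair in $X$ lies in some $Q_i$.

Suppose first that $d=5$. Then $|S|=k=5$, $y(S)=q+8/5$, and $q<7/5$.

- If $p=0$, Lemma 4 gives $y(S)<2q$.
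- If $p=1$, the six pairs of $X$ lie in five sets, so some $Q_i$ contains three elements of $X$. Then $y(S)<(q-1)+q+1=2q$.
- If $p\ge2$, then $y(S)<2(q-1)+3q/2$.

Each of these bounds is less than $q+8/5$, a contradiction.

Suppose next that $d=6$. Then $q<4/3$ and $y(S)>2s-3=2q+1/3$.

- If $p\le1$, Lemma 4 gives $y(S)<2q+\max\{0,q-1\}$.
- If $p\ge|S|-3$, then $q>1$ and $y(S)<3(q-1)+3q/2$.
- There remains $|S|=6$ and $p=2$. If some $Q_i$ contains three elements of $X$, then $y(S)<2(q-1)+q+1=3q-1$. If not, each of the six sets $Q_i$ contains exactly one of the six pairs of $X$. Take a set containing a small element, together with the set containing the complementary pair of $X$. They cover all of $S$ except possibly the other small element, so again $y(S)<3q-1$.

Each of these bounds is less than $2q+1/3$, a contradiction.

In the two remaining cases $k=d=6$, and weights refer to $x$. Now let $Q_i$ be the largest level set of row $i$ with weight less than $4/3$. Call a pair *tiny* if its weight is less than $1/3$. By (1), a bad triple lies in some $Q_i$ or contains a tiny pair. Either way, its weight is less than $4/3$.

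*Case 2: $(c,\beta)=(111112,4)$.* Put $v=x_6$. Then $x([5])>3-2v$, and all triples containing 6 are bad. Every pair in $[5]$ weighs less than $4/3-v$, so every triple in $[5]$ weighs less than $2-3v/2$. Taking complements, every pair in $[5]$ weighs more than $1-v/2$.

Hence no pair in $[5]$ is tiny. Moreover, at most one element forms a tiny pair with 6, since two such elements would together weigh less than $2/3-2v$. Remove that element from $[5]$, if it exists. Every remaining pair lies in a set $Q_i\setminus\{6\}$ with $6\in Q_i$. Lemma 4 gives
$$x([5])<2(4/3-v)+1/3=3-2v,$$
a contradiction.

*Case 3: $(c,\beta)=(111111,4)$.* Here $x([6])>2$, and all triples are bad.

Suppose there is no tiny pair, so that every triple lies in some $Q_i$. Since $\sum_i x(Q_i)<8<4x([6])$, some element $j$ lies in at most three of the sets. For each $l\ne j$, the sets containing both $j$ and $l$ cover $[6]$, which no single $Q_i$ does. Thus the sets containing $j$ cover every element at least twice. This gives $2x([6])<4$, a contradiction.

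Suppose instead that $\{1,2\}$ is tiny, with $x_1\le x_2$. Then $x_1<1/6$, and each of $3,4,5,6$ weighs more than $2-1/3-4/3=1/3$. So $Y=\{2,\dots,6\}$ contains no tiny pair, and each of its ten triples lies in some $Q_i$.

At least two different 4-subsets of $Y$ lie in sets $Q_i$. Indeed, one 4-subset accounts for four triples, and without a second one the other six triples would need six further sets. The element of $Y$ omitted by such a 4-subset weighs more than $2-1/6-4/3=1/2$. Hence two of $3,4,5,6$ weigh more than $1/2$ each. With a third they form a triple of weight more than $4/3$, a contradiction. ∎

**Lemma 6.** *Algorithm 1 can always be carried out. With read-only input and write-only output, it uses $O(n)$ time and $O(1)$ words of memory, where the constants depend only on $\varepsilon$.*

*Proof.* We have $Wx\le(1-r\rho)\mathbf 1$. Lemma 5, applied to $W/\rho$ and $x-\lfloor x\rfloor$, shows that $x$ lies in the convex hull of the vectors allowed in step 3. Finding the combination is a linear program with at most $2^K$ variables and $K+1$ equations. A basic solution has at most $K+1$ nonzero terms and is found in constant time.

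Step 4 reserves at least $\mu x_\ell=h_\ell$ slots of type $\ell$, so every chunk finds a slot. The bins of one pattern are numbered consecutively, so it suffices to store the patterns, their multiplicities, and one cursor per type. In step 5, the bin of an accumulated chunk is known once the chunk is complete. A trailing pointer then rereads its items and reports their bin. All pointers move only forward. ∎

**Theorem 1.** *Let $2\le d\le6$ and $(2-2/d)\rho<1$. For fixed $\varepsilon>0$, Algorithm 1 runs in $O(n)$ time with $O(1)$ words of working memory and uses at most*
$$\frac{(1+\varepsilon)V}{1-(2-2/d)\rho}+K+2$$
*bins. Consequently $R_d(\rho)\le1/(1-(2-2/d)\rho)$.*

*Proof.* A chunk is no larger than its type, so the packing is feasible. Every chunk has a weight above $\rho/2$, so there are at most $2dV/\rho$ chunks. Rounding adds at most $\rho/g$ to each weight, which gives
$$\|Wh\|_\infty\le V+2dV/g\le(1+\varepsilon)V.$$
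Step 4 reserves at most $\mu+K+1$ bins, and step 1 reserves one more. The resource bounds are those of Lemma 6. The last claim follows by letting $V\to\infty$ and then $\varepsilon\to0$. ∎

## 4. The Lower Bound

In this section $d\ge2$ is arbitrary and $T=1/\rho$. A single construction shows both that Theorem 1 is sharp and that it stops at dimension six.

**Lemma 7.** *Let $t$ be an integer with $0\le t\le d/3$, and put $\sigma=d-3t/2$ and $\tau=d-t$. Let $p$ be a positive integer, even if $t>0$, such that $\theta=\sigma p+\tau-1-T$ satisfies $0<\theta\le p$. Then*
$$R_d(\rho)\ge\frac1{1-w\rho},\qquad\text{where}\quad w=1+\frac{\tau-2}{\sigma}\cdot\frac{\theta}{p}.$$

*Proof.* Let $B$ be a block diagonal $d\times d$ matrix. It has $t$ blocks of order three, with zeros on the diagonal and ones elsewhere, and $d-3t$ blocks equal to $(1)$. Fix $0<\alpha<\theta/p$. An item of kind $j$ has weight $\rho(1-\alpha B_{ij})\in[0,\rho]$ in dimension $i$.

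Put $N=\sigma p+\tau-2$, so that $\theta=N+1-T$. Suppose a bin holds $N+1$ items, $z_j$ of kind $j$. Then $N+1-\alpha(Bz)_i\le T$, and so $(Bz)_i\ge p+1$, for every $i$. A block of order one therefore contributes at least $p+1$ items. A block of order three contributes at least $\lceil3(p+1)/2\rceil=3p/2+2$. The total is at least $\sigma p+\tau=N+2$, a contradiction. Thus a bin holds at most $N$ items.

Take $2m$ items of each kind belonging to a block of order one, and $m$ items of each other kind. Then $n=2\sigma m$, $V=\rho n(1-\alpha/\sigma)$, and $\mathrm{OPT}\ge n/N$. Letting $m\to\infty$ and then $\alpha\to\theta/p$, we obtain
$$\frac1{R_d(\rho)}\le\rho N\Big(1-\frac{\theta}{\sigma p}\Big)=\rho\Big(N-\theta-\frac{(\tau-2)\theta}{\sigma p}\Big)=1-w\rho.\qquad∎$$

**Theorem 2.**

1. *For $2\le d\le6$, we have $1/R_d(\rho)=1-(2-2/d)\rho+O(\rho^2)$ as $\rho\to0$.*
2. *The equality $R_d(\rho)=1/(1-(2-2/d)\rho)$ holds if $d=2$ and $\rho\le1/2$. It also holds if $3\le d\le6$ and $1/\rho$ is a multiple of $d-1$ larger than $d-1$.*
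3. *For each $d\ge7$, we have $R_d(\rho)>1/(1-(2-2/d)\rho)$ for all sufficiently small $\rho$.*

*Proof.* In Lemma 7 we have $\sigma>1$, so $\theta-p=(\sigma-1)p+\tau-1-T$ increases with $p$. Choose the largest $p$ of the required parity with $\theta\le p$. Then $p-\theta<2(\sigma-1)$, and $p=\Theta(1/\rho)$ for fixed $d$ as $\rho\to0$. Hence the lemma applies for small $\rho$, with $\theta/p=1-O(\rho)$.

For $t=0$, this choice is $p=\lfloor T/(d-1)\rfloor-1$, and $w=1+(1-2/d)\theta/p$. Together with Theorem 1, this proves part 1.

If $d=2$ and $T\ge2$, then $p\ge1$, $\theta=2\lfloor T\rfloor-1-T>0$, and $w=1$. If $T$ is a multiple of $d-1$ larger than $d-1$, then $\theta=p\ge1$ and $w=2-2/d$. This proves part 2.

For part 3, take $t=1$. As $\rho\to0$, the value $w$ tends to $2-3/(2d-3)$, which exceeds $2-2/d$ exactly when $d>6$. ∎

## 5. Conclusions

For $2\le d\le6$, the capacity that must be held in reserve on large instances is $(2-2/d)\rho$ per bin, up to $O(\rho^2)$. For $d\ge7$ and small $\rho$ it is larger; for example, Lemma 7 with $t=2$ gives a coefficient of at least $7/4$ in dimension seven. Lemma 5 also applies to 0/1 knapsack problems with $2\le d\le6$ constraints. If each capacity is raised by $2-2/d$ times the largest weight in its constraint, some integral solution is at least as good as the original fractional optimum.

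Our optimality statements are relative to the volume bound and do not rule out better approximation ratios relative to $\mathrm{OPT}$. The constants in Algorithm 1 are also far larger than those in [12]. We leave open the exact coefficient for $d=7$, and whether $V/(1-(2-2/d)\rho)+1$ bins always suffice for $3\le d\le6$.
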